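# The spectral goodness-of-fit statistic for overfitted stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace of the cube of the normalized adjacency matrix gives a goodness-of-fit statistic that is asymptotically standard normal for a correctly specified stochastic block model. We ask what its distribution is when the fitted model has one community too many. For dense networks fitted by maximum likelihood, or by any near-maximizer of the likelihood, we prove that the statistic equals its null version plus a shift $\mp\mu_*w^{3/2}$. The sign is observable, $w$ is the proportion of nodes in the largest community, and $\mu_*$ does not depend on the model. We express $\mu_*$ through the zero-temperature Parisi order parameter of the Sherrington–Kirkpatrick spin glass and show that $0.36<\mu_*<0.67$. Consequently, the two-sided test for the number of communities is inconsistent against this alternative: at the 5% level its asymptotic power is below 20%.

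**Key words:** Goodness-of-fit; Overfitting; Parisi formula; Spin glass; Stochastic block model; Wigner matrix

## 1 Introduction

A network model is commonly checked by removing the fitted edge probabilities from the adjacency matrix and asking whether the remainder looks like noise. For the stochastic block model (SBM), Lei (2016) used the largest singular value of the normalized residual matrix. Dong et al. (2020) and Wu and Hu (2024) used the trace of its cube, and Jin et al. (2025) developed related cycle counts for mixed membership models. Fu et al. (2024) proposed the cubic statistic $T_n$ for general network models.

Most tests for the number of communities take the alternative $K>K_0$, where $K$ is the true number and $K_0$ is the fitted one. Fu et al. (2024, Section 3), working with mixed membership models, take the two-sided alternative $K\ne K_0$ and expect the statistic to be large on both sides. This raises a question that already arises for the SBM: *what is the distribution of $T_n$ when the candidate model is too large?*

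The question is hard because the superfluous community has no population counterpart. It is selected from exponentially many candidates by the same noise that enters the statistic. Wang and Bickel (2017) and Hu et al. (2020) bounded the order of overfitted likelihood ratios. Jin et al. (2023) pointed out the lack of sharp tools in this regime and designed their stepwise test to avoid it. Taing and Levin (2026) studied estimation with a misspecified embedding dimension. We know of no limit law for $T_n$ under overfitting.

In this article, we obtain this law for $K_0=K+1$ and likelihood-based labels. The contribution has two parts. First, we show that the fit shifts $T_n$ by a constant, and we identify the constant. A link between extremal graph partitions and the ground state energy of the Sherrington–Kirkpatrick (SK) model is known from Dembo et al. (2017). The energy does not determine $T_n$, however. We also need the local fields and certain signed triangle counts of the selected partition. Second, we bound the constant explicitly and deduce the power of the two-sided test.

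Section 2 introduces the models and states the main theorem. Section 3 applies it to model selection, and Section 4 concludes. The technical proofs are in the Appendix.

## 2 Model and methods

### 2.1 Models

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rightsquigarrow$ for convergence in distribution. The diagonal part of a matrix $D$ is $\mathrm{diag}(D)$. An event holds with high probability (w.h.p.) if its probability tends to one. The positive constants $c,C$ may change from line to line.

***Stochastic block model.*** The $n$ nodes are divided into communities $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$. Put $p_{ij}=B_{kl}$ for $i\in\mathcal C_k$ and $j\in\mathcal C_l$. The adjacency matrix $A$ is symmetric with zero diagonal, and the $A_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, $i<j$, are independent.

***Sherrington–Kirkpatrick model.*** For a nonnegative, nondecreasing, right-continuous and integrable function $\gamma$ on $[0,1)$, let $\Phi$ solve
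$$\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad \Phi(1,x)=|x|.\tag{2.1}$$
The Parisi functional $\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt$ has a unique minimizer. From now on, $\gamma$ and $\Phi$ refer to this minimizer. The minimum $P_*\approx0.763$ is the limiting ground state energy of the SK model. Define
$$\chi(t)=\int_t^1\gamma(r)\,dr,\qquad Q_*=\int_0^1\chi(t)^2dt,\qquad \mu_*=\frac{18P_*Q_*-16P_*^3}{\sqrt6}.$$

### 2.2 The statistic under overfitting

For a labeling $z\in\{1,\dots,K+1\}^n$, let $\hat B_{ab}$ be the observed edge frequency between classes $a$ and $b$, taken as zero if there is no such pair of nodes. Put $\hat p_{ij}=\hat B_{z_iz_j}$. The normalized adjacency matrix $W$ and its empirical version $\tilde A$ have zero diagonals and entries
$$W_{ij}=\frac{A_{ij}-p_{ij}}{\sqrt{np_{ij}(1-p_{ij})}},\qquad \tilde A_{ij}=\frac{A_{ij}-\hat p_{ij}}{\sqrt{n\hat p_{ij}(1-\hat p_{ij})}}.$$
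The statistic is $T_n=\mathrm{tr}(\tilde A^3)/\sqrt6$. By Wang and Yao (2021) and Wu and Hu (2024, Theorem 1),
$$\mathrm{tr}(W^3)/\sqrt6\rightsquigarrow N(0,1).\tag{2.2}$$
Up to a term that does not depend on $z$, the profile log-likelihood is
$$\ell(z)=\sum_{i<j}\Big\{A_{ij}\log\frac{\hat p_{ij}}{p_{ij}}+(1-A_{ij})\log\frac{1-\hat p_{ij}}{1-p_{ij}}\Big\}.$$

We also attach a sign to the fit. Let $a\ne b$ be the two classes whose rows of $\hat B$ are closest, with ties broken by a fixed rule. Set $s(z)=1$ if $\hat B_{aa}+\hat B_{bb}\ge2\hat B_{ab}$, and $s(z)=-1$ otherwise. Thus $s(z)$ records whether the two most similar classes are assortative or disassortative. Let $\hat z^{\pm}$ maximize $\ell$ subject to $s(z)=\pm1$.

**Assumption 1.** *The number $K\ge1$ and the symmetric matrix $B\in(0,1)^{K\times K}$ are fixed, the rows of $B$ are distinct, and $n_k/n\to w_k>0$ for each $k$.*

**Assumption 2.** *The estimator $\hat z\in\{1,\dots,K+1\}^n$ satisfies $\ell(\hat z)\ge\max_z\ell(z)-o_p(n)$.*

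Assumption 1 includes the Erdős–Rényi model as the case $K=1$. We will see that $\max_z\ell(z)$ is of order $n$, so Assumption 2 asks only for a vanishing relative optimization error.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Compute $T_n$ from $\hat z$, and put $\hat s=s(\hat z)$ and $w=\max_kw_k$. Then*
$$T_n=\frac{\mathrm{tr}(W^3)}{\sqrt6}-\hat s\,\mu_*w^{3/2}+o_p(1),\qquad\text{so that}\qquad T_n+\hat s\,\mu_*w^{3/2}\rightsquigarrow N(0,1).$$
*Moreover, both $\hat z^+$ and $\hat z^-$ satisfy Assumption 2. For $\hat z=\hat z^\pm$, we have $T_n\rightsquigarrow N(\mp\mu_*w^{3/2},1)$.*

**Proposition 1.** *We have $P_*>0.76275$ and $P_*^2\le Q_*\le2/\pi$. Consequently, $0.36<\mu_*<0.67$.*

**Remark 1.** The shift does not depend on $B$. The proof shows that the likelihood spends the extra class on halving a largest community, along a near-ground state of the noise inside that community.

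**Remark 2.** Let $\Delta'_{ij}=(p_{ij}-\hat p_{ij})/\sqrt{np_{ij}(1-p_{ij})}$ for $i\ne j$, and $\Delta'_{ii}=0$. Our proof gives $\max_{ij}|\hat p_{ij}-p_{ij}|=O_p(n^{-1/2})$ and
$$\big(\mathrm{tr}(W^2\Delta'),\ \mathrm{tr}(W\Delta'^2),\ \mathrm{tr}(\Delta'^3)\big)=\hat s\,w^{3/2}\big(-6P_*Q_*,\ 8P_*^3,\ -8P_*^3\big)+o_p(1).$$
The proof of Theorem 1 in Fu et al. (2024) discards the first two traces on the basis of the rate $\max_{ij}|\hat p_{ij}-p_{ij}|=o_p(n^{-1/4})$. The display shows that this step needs a further condition on how the estimator depends on $A$. Their other condition, $\mathrm{tr}(\Delta'^3)=o_p(1)$, fails here, so their statement does not cover our setting.

## 3 Model selection with the two-sided test

Consider the test that rejects $K=K_0$ when $|T_n|\ge u_{1-\alpha/2}$, where $u_{1-\alpha/2}$ is the $(1-\alpha/2)$-quantile of the standard normal distribution.

**Proposition 2.** *Let $K_0=K+1$ and $\mu=\mu_*w^{3/2}$. Under Assumptions 1 and 2,*
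$$\limsup_{n\to\infty}\mathbb P\{|T_n|\ge u_{1-\alpha/2}\}\le\mathbb P\{|N(0,1)|\ge u_{1-\alpha/2}-\mu\}.$$
*In particular, the test is inconsistent at every level $\alpha\le1/2$. For $\hat z^\pm$, the power converges to $\mathbb P\{|N(\mu,1)|\ge u_{1-\alpha/2}\}>\alpha$.*

*Proof.* Theorem 1 gives $|T_n|\le|\mathrm{tr}(W^3)|/\sqrt6+\mu+o_p(1)$, and the bound follows from (2.2). It is less than one for $\alpha\le1/2$, because $\mu<0.67<u_{3/4}$. The last assertion follows from the limit law for $\hat z^\pm$ and $\mu>0$. ∎

Table 1 evaluates these expressions at the upper bound $0.67$ for $\mu_*$.

**Table 1.** Upper bounds on the asymptotic power at $\alpha=0.05$, for $K$ communities of equal size and $K_0=K+1$.

| | $K=1$ | $K=2$ | $K=3$ | $K=5$ |
|---|---|---|---|---|
| $\hat z^+$ or $\hat z^-$ | 0.103 | 0.057 | 0.052 | 0.051 |
| Any $\hat z$ satisfying Assumption 2 | 0.198 | 0.085 | 0.068 | 0.058 |

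Acceptance of $K_0$ is therefore little evidence against $K=K_0-1$. A sequential estimator based on $T_n$ must rely on stopping at the first accepted value. A cruder conclusion holds for any fixed number of superfluous communities and any way of splitting the true ones.

**Proposition 3.** *Suppose that Assumption 1 holds, and fix $K_0>K$ and $\delta>0$. The maximum of $|T_n|$ over all labelings that refine the true partition into $K_0$ classes of size at least $\delta n$ is $O_p(1)$.*

## 4 Conclusion

We have determined the asymptotic behavior of the cubic statistic when an SBM is fitted by likelihood with one superfluous community. Although the extra community is selected from the noise, its effect is a shift of deterministic size, less than $0.67$ standard deviations.

Several questions remain. We do not determine the law of $\hat s$ for the unrestricted maximizer, because the two signs tie to first order in the likelihood. We also do not identify the shift for $K_0\ge K+2$, for spectral clustering, or for sparse, degree-corrected and mixed membership models.

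## 5 Appendix

### 5.1 Results from spin glass theory

A GOE matrix $J$ of size $N$ is symmetric and centered Gaussian, with
$$\mathbb E(x^\top Jy)(x'^\top Jy')=(x^\top x'\,y^\top y'+x^\top y'\,y^\top x')/N.$$
Let $Z$ be a standard Brownian motion, and define
$$dX_t=\gamma(t)\Phi_x(t,X_t)\,dt+dZ_t,\quad X_0=0,\qquad M_t=\Phi_x(t,X_t),\qquad V_t=\Phi_{xx}(t,X_t).$$
We use the following results.

**(F1)** For GOE matrices, $N^{-1}\mathbb E\max_{\sigma\in\{\pm1\}^N}\sigma^\top J\sigma/2\to P_*$ (Auffinger and Chen, 2017, Theorem 1). The minimizer $\gamma$ is unique (Chen et al., 2018, Theorem 4).

**(F2)** The function $\Phi$ is even, convex and 1-Lipschitz in $x$. Its $x$-derivatives are bounded and continuous away from $t=1$, and it depends on the coefficient in (2.1) Lipschitz continuously in $L^1$. For $0\le r\le t\le1$,
$$\Phi(r,x)=\max_u\mathbb E\Big\{\Phi\Big(t,x+\int_r^t\gamma u+Z_t-Z_r\Big)-\frac12\int_r^t\gamma u^2\Big\},\tag{5.1}$$
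where $u$ ranges over progressively measurable processes with $|u|\le1$. For $(r,x)=(0,0)$, the maximum is attained at $u=M$. Also,
$$dM=V\,dZ,\qquad dV=-\gamma V^2dt+\Phi_{xxx}\,dZ.$$
See Chen et al. (2018, Proposition 2, Theorem 5, Lemmas 3 and 4).

**(F3)** We have $\mathbb EM_t^2=t$ for every $t<1$. This identity holds on the support of $d\gamma$ (Chen et al., 2018, Proposition 3). That support is $[0,1)$ by the recent preprint of Chen (2026, Theorem 1.3); see also OpenAI (2026). Moreover, $\Phi_{xxx}(t,x)\le0$ for $x>0$ and $t<1$ (Chen, 2026, Lemma 3.4).

**Lemma 1.** *Almost surely, $X_1\ne0$ and $M_1:=\lim_{t\uparrow1}M_t=\mathrm{sign}(X_1)$. Further, $\mathbb EV_t=\chi(t)$ and*
$$\mathbb EM_1Z_1=\int_0^1\chi=P_*,\qquad \mathbb EX_1^2=1+3Q_*,\qquad \Phi(0,x)\le\Phi(0,0)+x^2/2.$$

*Proof.* The drift of $X$ has the sign of $X$. By Tanaka's formula, $|X|$ is a Brownian motion $\tilde Z$ plus a nondecreasing process. Hence $|X_1|\ge\sup_t(\tilde Z_1-\tilde Z_t)>0$. Convexity and $\Phi(t,\cdot)\to|\cdot|$ then give $M_1=\mathrm{sign}(X_1)$.

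By (F3) and Itô's isometry, $\mathbb EV_t^2=1$. Thus $\Phi_{xx}(0,x)\le\Phi_{xx}(0,0)=1$, which proves the last inequality. The equation for $V\ge0$ gives $\mathbb EV_t=\chi(t)+c_0$ with $c_0\ge0$. Since $\mathbb E|M_1-M_t|=\mathbb E(1-M_1M_t)=1-t$, Hölder's inequality with exponents $4/3$ and $4$ yields
$$c_0(1-t)\le\mathbb E(M_1-M_t)(Z_1-Z_t)\le C(1-t)^{5/4}.$$
So $c_0=0$ and $\mathbb EM_1Z_1=\int\chi$.

Integration by parts gives $X_1=\int_0^1(1+\chi V)\,dZ$. Therefore $\mathbb EX_1^2=1+3Q_*$ and $\mathbb E|X_1|=\mathbb EM_1X_1=2\int\chi$. Finally, (5.1) gives $P_*=\mathbb E|X_1|-\int t\gamma(t)\,dt=\int\chi$. ∎

*Proof of Proposition 1.* Let $u$ be a martingale with $|u|\le1$ and $\mathbb Eu_t^2=t$. Using $|x|\ge u_1x$ in (5.1), we get $P_*\ge\mathbb Eu_1Z_1$. Bounds of this kind appear in El Alaoui et al. (2021). We use a time change of the sign martingale considered by Eldan and Naor (2019):
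$$Y_t=\int_0^t\sqrt{\tfrac\pi2\cos\tfrac{\pi r}2}\,dZ_r,\qquad u_t=\mathbb E\{\mathrm{sign}(Y_1)\mid Y_t\}.$$
Here $\mathrm{var}(Y_t)=\sin(\pi t/2)$, so the Gaussian arcsine formula gives $\mathbb Eu_t^2=t$. Hence
$$P_*\ge\int_0^1\sqrt{\cos(\pi t/2)}\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}>0.76275.$$
By Lemma 1, $P_*^2\le Q_*=\mathbb E\{M_1\int\chi\,dZ\}\le\sqrt{2Q_*/\pi}$. It follows that
$$2P_*^3\le\sqrt6\,\mu_*\le36P_*/\pi-16P_*^3.$$
The right side decreases for $P_*>1/2$. Evaluating both sides at $0.76275$ completes the proof. ∎

We use the standard bounds $\mathbb E\|W\|^4=O(1)$ and $\|W\|\le3$ w.h.p., and the following form of Lindeberg's principle (Chatterjee, 2005).

**Lemma 2.** *Let $\log|\Omega|=O(n)$. Let $F_\omega$, $\omega\in\Omega$, be functions of a symmetric matrix whose first three derivatives in each single entry are uniformly bounded. Let $F$ be either $\log\sum_\omega e^{F_\omega}$ or $\max_\omega F_\omega$. If $W'$ is GOE of size $n$, then $\{F(W)-\mathbb EF(W')\}/n\to0$ in $L^2$.*

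*Proof.* In the first case, $F$ also has three bounded derivatives in each entry. Replacing the off-diagonal entries one at a time changes its mean by $O(n^2n^{-3/2})$, and the diagonal contributes $O(\sqrt n)$. The Efron–Stein inequality gives variance $O(n)$. For the maximum, apply the first case to $\beta F_\omega$, divide by $\beta$, and let $\beta\to\infty$. ∎

The next lemma is the interpolation bound of Guerra (2003), with an additional term that depends on the local fields $Jx$. This term costs only $O(\beta\varepsilon^2)$.

**Lemma 3.** *Let $J$ be GOE of size $N$, $|m|<1$, $q=m^2$, $b\in\mathbb R^N$, $f\in C_c^\infty(\mathbb R)$, $\beta>0$ and $|\varepsilon|\le1$. Let $S\subset\{\pm1-m\}^N$ be nonempty, with $\|x\|^2=N(1-q)$ on $S$. Let $\zeta:[q,1)\to[0,\beta]$ be a nondecreasing step function. Let $\Psi$ solve (2.1) with coefficient $\zeta$ and terminal value $\beta^{-1}\log(2\cosh\beta x)-mx+\varepsilon f(x)$. Then*
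$$\begin{aligned}&\frac1{\beta N}\mathbb E\log\sum_{x\in S}\exp\Big[\beta\Big\{\frac{x^\top Jx}2+b^\top x+\varepsilon\sum_if((Jx+b)_i)\Big\}\Big]\\&\qquad\le\frac1N\sum_i\Psi(q,b_i)-\frac12\int_q^1(t-q)\zeta(t)\,dt+C_f\Big(\beta\varepsilon^2+\frac{|\varepsilon|}N\Big).\end{aligned}$$

*Proof.* By continuity, assume that the values of $\zeta$ lie in $(0,\beta)$. Let $(\nu_\alpha)$ be the Ruelle probability cascade whose parameters are the distinct values of $\zeta/\beta$. Let $r_{\alpha\alpha'}\in[0,1-q]$ be its tree overlap, whose levels are the endpoints of the steps of $\zeta$ minus $q$. Take independent centered Gaussian processes $g_1(\alpha),\dots,g_N(\alpha)$ with covariance $r_{\alpha\alpha'}$, and $Y(\alpha)$ with covariance $Nr_{\alpha\alpha'}^2/2$. Put $h=Jx+g(\alpha)+b$ and
$$\mathcal H=\tfrac12x^\top Jx+(g(\alpha)+b)^\top x+Y(\alpha)+\varepsilon\sum_if(h_i).$$
Let $\varphi(t)=(\beta N)^{-1}\mathbb E\log\sum_{x,\alpha}\nu_\alpha e^{\beta\mathcal H}$, where $\mathcal H$ is evaluated at $(\sqrt tJ,\sqrt{1-t}\,g,\sqrt tY)$.

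By the cascade recursion (Panchenko, 2013, Section 2.3), $\varphi(1)$ is the left side of the lemma plus $\frac12\int_q^1(t-q)\zeta$. After enlarging $S$ to $\{\pm1-m\}^N$, the same recursion gives $\varphi(0)\le N^{-1}\sum_i\Psi(q,b_i)$.

With $\bar x=x+\varepsilon f'(h)$, the differential of $\mathcal H$ in the Gaussian variables is
$$\tfrac12\bar x^\top(dJ)\bar x-\tfrac12\varepsilon^2f'(h)^\top(dJ)f'(h)+\bar x^\top dg(\alpha)+dY(\alpha).$$
Also, $\mathrm{var}((Jx)_i)-\mathrm{var}(g_i(\alpha))=x_i^2/N$. Gaussian integration by parts therefore gives
$$\varphi'(t)=\frac{\varepsilon}{2N^2}\mathbb E\Big\langle\sum_if''(h_i)x_i^2\Big\rangle+\frac\beta2\mathbb E\langle C_{11}-C_{12}\rangle,$$
where $\langle\cdot\rangle$ averages over independent Gibbs samples $(x^l,\alpha^l)$ and, uniformly,
$$C_{ll'}=\tfrac12\big(N^{-1}\bar x^{l\top}\bar x^{l'}-r_{\alpha^l\alpha^{l'}}\big)^2+O(\varepsilon^2).$$
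Thus $C_{12}\ge-C_f\varepsilon^2$. Since $\|\bar x\|^2/N=1-q+O(\varepsilon)$ and $r_{\alpha\alpha}=1-q$, we also have $C_{11}\le C_f\varepsilon^2$. Integration over $t$ proves the lemma. ∎

### 5.2 Near-ground states

Fix a community $k$ and a sign $s$. Put $N=n_k$, and let $J$ be $s\sqrt{n/N}$ times the restriction of $W$ to $\mathcal C_k$. This is a Wigner matrix of size $N$, to which Lemma 2 and the norm bounds also apply. For $\sigma\in\{\pm1\}^{\mathcal C_k}$, extended by zero outside $\mathcal C_k$, put $H(\sigma)=\sigma^\top J\sigma/2$.

We call a random $\hat\sigma$ a *near-ground state* for $(k,s)$ if $H(\hat\sigma)/N\to P_*$ in probability. The convergence then holds in $L^1$, since $|H|\le N\|J\|/2$. Exact maximizers of $H$ are near-ground states by (F1) and Lemma 2.

**Lemma 4.** *For $f\in C_c^\infty(\mathbb R)$ and $|\theta|\le1$,*
$$\limsup_{\beta\to\infty}\limsup_{n\to\infty}\Big\{\frac1N\mathbb E\log\sum_\sigma e^{\beta H(\sigma)+\theta\sum_if((J\sigma)_i)}-\beta P_*\Big\}\le\log\mathbb Ee^{\theta f(X_1)}+C_f\theta^2.$$

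*Proof.* By Lemma 2, we may take $J$ to be GOE. Let $\tau=\inf\{t:\gamma(t)>\beta\}\wedge1$. Put $r=1-\tau$ and $d=\chi(\tau)-\beta r\ge0$. As $\beta\to\infty$, we have $r\to0$ and $\beta r\le\chi(\tau)\to0$.

Apply Lemma 3 to the whole cube with $m=0$, $b=0$ and $\varepsilon=\theta/\beta$. Choose $\zeta=\beta$ on $[\tau,1)$, and write $\iota=\int_0^\tau|\zeta-\gamma|$, which can be made arbitrarily small. For $g\sim N(0,1)$, the Cole–Hopf formula gives
$$e^{\beta\Psi(\tau,x)}=e^{\beta^2r/2}\sum_\pm e^{\pm\beta x}\,\mathbb Ee^{\theta f(x\pm\beta r+\sqrt r g)}.$$
A constant control in (5.1) gives $\Phi(\tau,x)\ge|x|+\chi(\tau)/2$. Hence the bounded function $F=\Psi-\Phi$ satisfies
$$\beta F(\tau,x)\le\psi_\beta(x)-\beta d/2,\qquad \psi_\beta(x)=\log(1+e^{-2\beta|x|})+\theta f(x)+o(1),$$
where $o(1)\to0$ uniformly in $x$ as $\beta\to\infty$.

Subtracting the two equations, we get
$$F_t+\tfrac12F_{xx}+\gamma\Phi_xF_x=-\tfrac12\gamma F_x^2+\tfrac12(\gamma-\zeta)\Psi_x^2.$$
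By Itô's formula, the drift of $e^{\beta F(t,X_t)}$ is
$$\tfrac12\beta e^{\beta F}\{(\beta-\gamma)F_x^2+(\gamma-\zeta)\Psi_x^2\}.$$
On $[0,\tau)$ we have $\gamma\le\beta$, and $|\Psi_x|\le1+\|f'\|_\infty$. Therefore
$$\beta F(0,0)\le\log\mathbb Ee^{\psi_\beta(X_\tau)}-\beta d/2+C_f\beta\iota.$$
Since $\int t\zeta\ge\int t\gamma-d-\iota$, the terms in $d$ cancel, and
$$\beta\Big\{\Psi(0,0)-\frac12\int_0^1 t\zeta(t)\,dt-P_*\Big\}\le\log\mathbb Ee^{\psi_\beta(X_\tau)}+C_f\beta\iota.$$
Let $n\to\infty$, then $\iota\to0$, and then $\beta\to\infty$. Since $X_\tau\to X_1\ne0$ almost surely, dominated convergence completes the proof. ∎

Taking $f=0$, we obtain numbers $\eta_\beta>0$, tending to zero as $\beta\to\infty$, such that
$$\log\sum_\sigma e^{\beta H(\sigma)}-\beta H(\hat\sigma)\le N\eta_\beta+o(N)\tag{5.2}$$
for every near-ground state. This holds in expectation and, by Lemma 2, in probability.

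The law of the local fields used in the next proof is the one predicted by Sommers and Dupont (1984). See Auffinger and Jagannath (2019) for related results on generic models at positive temperature.

**Lemma 5.** *Every near-ground state satisfies $\|W\hat\sigma\|^2/N=1+3w_kQ_*+o_p(1)$.*

*Proof.* Put $h=J\hat\sigma$. Keep only the term $\hat\sigma$ in the sum of Lemma 4, and use the concentration in Lemma 2. This gives
$$\frac\theta N\sum_if(h_i)\le\log\mathbb Ee^{\theta f(X_1)}+C_f\theta^2+o_p(1).$$
Let $\theta\to0$ from both sides. We find that the empirical law of the $h_i$ converges weakly, in probability, to the law of $X_1$.

Next we show that the $h_i^2$ are uniformly integrable. Let $\nu\propto e^{\beta H}$ be the Gibbs measure. For $S\subset\mathcal C_k$ with $|S|=\lceil\delta N\rceil$, let $\nu_S$ be the Gibbs measure obtained by setting the rows and columns of $J$ in $S$ to zero. On $\{\|J\|\le3\}$, this changes $H$ by at most $C\sqrt\delta N$. So (5.2) gives
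$$-\log\nu_S(\hat\sigma)\le N(\eta_\beta+C\beta\sqrt\delta)+o_p(N)\quad\text{uniformly in }S.$$
The variable $Y_S(\sigma)=\sum_{i\in S}(\sum_{j\notin S}J_{ij}\sigma_j)^2$ is independent of $\nu_S$. The inner sums are independent and uniformly sub-Gaussian, so $\mathbb Ee^{cY_S(\sigma)}\le2^{|S|}$. By Markov's inequality, w.h.p.
$$\sum_S\sum_\sigma\nu_S(\sigma)e^{cY_S(\sigma)}\le N\binom N{\lceil\delta N\rceil}2^{\lceil\delta N\rceil}.$$
Also, $\sum_{i\in S}h_i^2\le2Y_S(\hat\sigma)+2\|J\|^2|S|$. Consequently,
$$\max_S\frac1N\sum_{i\in S}h_i^2\le C\{\eta_\beta+\beta\sqrt\delta+\delta\log(e/\delta)\}+o_p(1).$$
The bound is made arbitrarily small by choosing first $\beta$ and then $\delta$. At most $\|J\|^2N/L^2$ of the $|h_i|$ exceed $L$, so uniform integrability follows. By Lemma 1, $\|h\|^2/N\to1+3Q_*$ in probability.

It remains to treat $Y(\sigma)=N^{-1}\sum_{i\notin\mathcal C_k}(W\sigma)_i^2$, which is independent of $\nu$. Fix $\varepsilon>0$. By Bernstein's inequality, the expected $\nu$-measure of $\{\sigma:|Y(\sigma)-(1-w_k)|>\varepsilon\}$ is at most $e^{-c(\varepsilon)N}$ for large $n$. Choose $\beta$ with $\eta_\beta<c(\varepsilon)/2$. By Markov's inequality and (5.2), w.h.p. this set does not contain $\hat\sigma$. Hence
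$$\frac{\|W\hat\sigma\|^2}N=\frac Nn\cdot\frac{\|h\|^2}N+Y(\hat\sigma)=w_k(1+3Q_*)+1-w_k+o_p(1).\qquad∎$$

The next lemma controls the effect of the estimated denominators in $\tilde A$.

**Lemma 6.** *Let $\Omega$ be finite. To each $\omega\in\Omega$ attach a nonrandom $\sigma_\omega\in\{\pm1\}^{\mathcal C_k}$ and nonrandom diagonal matrices $D_1,D_2,D_3$ of norm at most one. Put $G_\omega=\sqrt n\,\mathrm{tr}(D_1WD_2WD_3W)$. For $\beta\ge0$, $0<\theta\le1$, $n\ge\beta^2$ and any random $\hat\omega$,*
$$\theta\,\mathbb E|G_{\hat\omega}|\le\mathbb E\log\sum_\omega e^{\beta H(\sigma_\omega)}-\beta\,\mathbb EH(\sigma_{\hat\omega})+C\theta^2n+C_\beta\sqrt n,$$
*where $C$ does not depend on $\beta$ or $\theta$. In particular, if $\Omega$ is the cube, $\sigma_\omega=\omega$ and $\hat\omega$ is a near-ground state, then $G_{\hat\omega}=o_p(n)$.*

*Proof.* Double $\Omega$ so that both $G_\omega$ and $-G_\omega$ occur. Let $L(\theta)=\log\sum_\omega e^{\beta H(\sigma_\omega)+\theta G_\omega}$, with Gibbs average $\langle\cdot\rangle$. Since $L(\theta)\ge\beta H(\sigma_{\hat\omega})+\theta|G_{\hat\omega}|$, it suffices to prove
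$$\mathbb EL'(\theta)\le C\theta n+C_\beta\sqrt n.\tag{5.3}$$

Because $W$ has zero diagonal, $G_\omega$ is multilinear and homogeneous of degree three in the $W_{ij}$, $i<j$. Let $\Lambda$ be the symmetric matrix with zero diagonal and entries $\Lambda_{ij}=\partial G_\omega/\partial W_{ij}$. It is the off-diagonal part of a sum of six matrices of the form $\sqrt nD_aWD_bWD_c$. Hence
$$\|\Lambda\|\le12\sqrt n\|W\|^2,\qquad \|\Lambda\|_F\le12n\|W\|^2,\qquad|\Lambda_{ij}|\le C\sqrt n,$$
and $3L'(\theta)=\sum_{i<j}W_{ij}\langle\Lambda_{ij}\rangle$.

Regard $\phi=\langle\Lambda_{ij}\rangle$ as a function of $W_{ij}\in[-C/\sqrt n,C/\sqrt n]$. Taylor's formula gives
$$|\mathbb EW_{ij}\phi-n^{-1}\mathbb E\phi'|\le Cn^{-3/2}\,\mathbb E\sup|\phi''|.$$
The exponent in $L$ is affine in $W_{ij}$, with slope $\beta s\sqrt{n/N}\sigma_i\sigma_j+\theta\Lambda_{ij}$. Thus $\phi'$ is the Gibbs covariance of $\Lambda_{ij}$ with this slope. Since $|\sigma^\top\Lambda\sigma|\le n\|\Lambda\|$ for every configuration $\sigma$,
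$$\frac1n\sum_{i<j}\mathbb E\phi'\le C\beta\,\mathbb E\max_\omega\|\Lambda\|+\frac\theta n\mathbb E\max_\omega\|\Lambda\|_F^2\le C\beta\sqrt n+C\theta n.$$
The slope is $O(\sqrt n)$, so varying $W_{ij}$ changes each Gibbs weight by a bounded factor. As $\phi''$ is the third joint cumulant of $\Lambda_{ij}$ and two copies of the slope,
$$\sup|\phi''|\le C\beta^2\langle|\Lambda_{ij}|\rangle+C\theta^2\sqrt n\langle\Lambda_{ij}^2\rangle.$$
The remainders therefore sum to at most $C\beta^2\sqrt n+C\theta^2n$, which proves (5.3).

For the last assertion, (5.2) gives $\limsup_n\mathbb E|G_{\hat\omega}|/n\le\eta_\beta/\theta+C\theta$. Let $\beta\to\infty$ and then $\theta\to0$. ∎

### 5.3 The overfitted labels

Consider a labeling that refines the true partition into classes of size at least $\delta n$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each class. For all $i,j$, including $i=j$, put
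$$D_{ij}=(\hat p_{ij}-p_{ij})/\sqrt{np_{ij}(1-p_{ij})}.$$
On each block, $D$ equals the average of the entries $W_{ij}$, $i\ne j$, of that block. Hence, uniformly over these labelings,
$$\|D-\Pi W\Pi\|=O_p(n^{-1}),\qquad\max_{ij}|D_{ij}|=O_p(n^{-1}),\qquad\max_{ij}|\hat p_{ij}-p_{ij}|=O_p(n^{-1/2}).\tag{5.4}$$
Write $\mathrm{KL}$ for the Bernoulli Kullback–Leibler divergence. A Taylor expansion gives
$$\ell=\sum_{i<j}\mathrm{KL}(\hat p_{ij}\|p_{ij})=\frac n4\|\Pi W\Pi\|_F^2+O_p(\sqrt n).$$

A *$\delta$-split* keeps $K-1$ communities intact and divides the remaining one, $\mathcal C_k$, according to some $\sigma\in\{\pm1\}^{\mathcal C_k}$ whose mean $m$ satisfies $|m|\le1-\delta$. With $N=n_k$ and $e_l=\mathbf 1_{\mathcal C_l}/\sqrt{n_l}$, define
$$v=\frac{\sigma-m\mathbf 1_{\mathcal C_k}}{\sqrt{N(1-m^2)}},\qquad\xi=\frac12\sqrt{\frac nN}\,|v^\top Wv|,\qquad y=\Big\{\frac nN\sum_l(e_l^\top Wv)^2\Big\}^{1/2}.$$
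Then $\Pi=vv^\top+\sum_le_le_l^\top$, and $e_l^\top We_{l'}=O_p(n^{-1/2})$. Therefore, uniformly over $\delta$-splits,
$$\ell=N(\xi^2+y^2/2)+o_p(n).\tag{5.5}$$
By (5.4), w.h.p. the two closest rows of $\hat B$ belong to the two parts $a,b$ of $\mathcal C_k$. Since $v^\top Dv$ is a positive multiple of $\hat B_{aa}+\hat B_{bb}-2\hat B_{ab}$, the sign $s(z)$ is that of $v^\top Wv$ whenever $\xi$ is bounded away from zero.

The next lemma shows that neither unequal parts nor a split by degrees can compete with a balanced ground state. Its proof uses the idea of comparing a band of configurations with the whole cube, as in Chen et al. (2021).

**Lemma 7.** *Uniformly over $\delta$-splits,*
$$y\le1+o_p(1)\qquad\text{and}\qquad\xi+y^2/2\le P_*+o_p(1).$$
*For each $\delta'>0$ there is $c>0$ such that $\xi\le P_*-c+o_p(1)$ uniformly over $\delta$-splits with $|m|\ge\delta'$.*

*Proof.* The restrictions of the vectors $\sqrt{n/N}We_l$ to $\mathcal C_k$ have a Gram matrix whose mean tends to $I_K$ and whose entries have variance $O(1/n)$. This proves the bound on $y$.

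For $q=m^2$, $\rho\in[0,2]$ and $g\sim N(0,1)$, put
$$\bar\Phi(x)=\mathbb E\Phi(q,x+\rho g),\qquad c_0=\inf_\lambda\{\bar\Phi(\lambda)-m\lambda\},\qquad U(m,\rho)=c_0-\frac12\int_q^1t\gamma(t)\,dt.$$
We first show that, uniformly over $\delta$-splits and $\rho$,
$$(1-q)\xi+\rho\sqrt{1-q}\,y\le U(m,\rho)+o_p(1).\tag{5.6}$$
Put $x=\sigma-m\mathbf 1_{\mathcal C_k}$. Then $N$ times the left side of (5.6) is the maximum of
$$\pm\tfrac12\sqrt{n/N}\,x^\top Wx+\rho\sqrt n\,x^\top We\tag{5.7}$$
over the sign and over unit vectors $e$ in the span of the $e_l$.

Fix the sign, $e$, $\rho$ and $m$, and replace $W$ by a GOE matrix. Since $x\perp e$, the process (5.7) has the law of $x^\top Jx/2+b^\top x$, where $J$ is GOE of size $N$ and $b_i=\rho g_i+\lambda+m\chi(q)$ with independent standard normal $g_i$. Here $\lambda$ is arbitrary, because $\sum_ix_i=0$.

Apply Lemma 3 with $\varepsilon=0$, let $\beta\to\infty$, and then let $\zeta\to\gamma$ in $L^1$. The solution with terminal value $|x|-mx$ is
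$$\Phi(t,x-m\chi(t))-mx+q\chi(t)/2.$$
Substituting it and minimizing over $\lambda$, we find that the expected maximum of (5.7) over $\sigma$ with mean $m$ is at most $NU(m,\rho)$.

By Gaussian concentration, taking a further maximum over the at most $N+1$ values of $m$ costs $O(\sqrt{N\log N})$. Lemma 2, applied to (5.7) minus $NU(m,\rho)$, transfers this bound to $W$. A finite net in $(e,\rho)$ now gives (5.6), since $\|W\|=O_p(1)$ and $U$ is 1-Lipschitz in $\rho$.

Next we show that
$$U(m,\rho)\le(1-q)P_*+\rho^2/2,\quad\text{with strict inequality if }m\ne0.\tag{5.8}$$
For $m=0$, this follows from Lemma 1. For $m\ne0$, let $M'$ be the martingale $M$ built from the Brownian motion $t\mapsto Z_{qt}/|m|$. Put $u_t=|m|M'_{t/q}$ for $t\le q$. Then $\mathbb Eu_t^2=t$ and $\mathbb Eu_qZ_q=qP_*$. With $Y=Z_q+\int_0^q\gamma u$, we have
$$|m|\,\mathbb E|Y|\ge\mathbb Eu_qY=qP_*+\int_0^qt\gamma(t)\,dt.$$
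By evenness, $\bar\Phi(x)\ge c_0+|mx|$. This inequality is strict for large $|x|$ because $\bar\Phi(x)\ge|x|$, and $Y$ is unbounded. Thus Lemma 1 and (5.1) give
$$\Phi(0,0)+\frac{\rho^2}2\ge\mathbb E\Phi(0,\rho g)\ge\mathbb E\bar\Phi(Y)-\frac12\int_0^qt\gamma(t)\,dt>c_0+qP_*+\frac12\int_0^qt\gamma(t)\,dt.$$
Subtracting $\frac12\int_0^1t\gamma(t)\,dt$ proves (5.8).

Taking $\rho=y\sqrt{1-q}$ in (5.6) and (5.8) gives the second bound of the lemma. For the third, take $\rho=0$. The function $U(m,0)/(1-m^2)$ is upper semicontinuous, being an infimum of continuous functions. By (5.8), its maximum over $\delta'\le|m|\le1-\delta$ is less than $P_*$. ∎

**Lemma 8.** *Under Assumptions 1 and 2, there is $\delta>0$ such that w.h.p. $\hat z$ is a $\delta$-split of a community with $w_k=w$. This split satisfies*
$$m=o_p(1),\qquad y=o_p(1),\qquad v^\top Wv=2\hat sP_*\sqrt w+o_p(1).$$
*Moreover, $\hat z^+$ and $\hat z^-$ satisfy Assumption 2.*

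*Proof. Step 1: a lower bound.* Fix $k$ with $w_k=w$ and a sign $s$. For a GOE matrix, the maximizer of $H$, with a random global sign, is uniform on the cube. So the constraint $|m|\le N^{-1/4}$ does not change the limit in (F1). By Lemma 2, the same holds for $W$. Together with (5.5), this gives
$$\max_{z:\,s(z)=s}\ell(z)\ge nwP_*^2-o_p(n),\qquad s=\pm1.\tag{5.9}$$
By Assumption 2, $\ell(\hat z)$ obeys the same lower bound.

*Step 2: $\hat z$ is a split.* For each $z$, the matrix $\hat B$ can take at most $n^C$ values. For fixed $z$ and a fixed such value $B'$, the likelihood ratio $L$ against the true model satisfies
$$\mathbb EL=1,\qquad\mathbb E\sqrt L\le\exp\Big\{-\frac14\sum_{i<j}(B'_{z_iz_j}-p_{ij})^2\Big\}.$$
Since $\ell(\hat z)\ge0$ w.h.p., Markov's inequality and a union bound show that w.h.p.
$$\sum_{i<j}(\hat p_{ij}-p_{ij})^2\le Cn.\tag{5.10}$$

Let $a_k$ be a fitted class that contains at least $n_k/(K+1)$ nodes of $\mathcal C_k$. By (5.10), $\hat B_{a_ka_l}=B_{kl}+O(n^{-1/2})$, so the $a_k$ are distinct. For each fitted class $a$, let $\kappa(a)$ index the row of $B$ nearest to $(\hat B_{aa_l})_{l\le K}$. Then $\kappa(a_k)=k$. Call $i\in\mathcal C_k$ *misplaced* if $\kappa(\hat z_i)\ne k$. Each misplaced node contributes at least $cn$ to (5.10), so there are at most $C$ of them.

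Suppose that the class other than $a_1,\dots,a_K$ has fewer than $\delta n$ nodes. Then, up to renaming the classes, $\hat z$ differs from the true labeling on at most $2\delta n$ nodes. There are at most $e^{Cn\delta\log(e/\delta)}$ such labelings. Since $\mathbb EL=1$, w.h.p. all of them have $\ell\le Cn\delta\log(e/\delta)$. For a small fixed $\delta$, this contradicts the lower bound on $\ell(\hat z)$.

Hence all classes have at least $\delta n$ nodes, and (5.10) gives $\hat B_{ab}=B_{\kappa(a)\kappa(b)}+O(n^{-1/2})$ for all $a,b$. By Hoeffding's inequality, w.h.p. the number of neighbors of every node in every community is within $n^{2/3}$ of its mean. On this event, moving a misplaced $i\in\mathcal C_k$ to $a_k$, with $\hat B$ held fixed, raises the log-likelihood by
$$\sum_ln_l\,\mathrm{KL}(B_{kl}\|B_{\kappa(\hat z_i)l})+o(n)\ge cn.$$
Assumption 2 excludes this w.h.p. So no node is misplaced, and $\hat z$ is a $\delta$-split.

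*Step 3: the optimal split.* By Lemma 7,
$$\xi^2+\frac{y^2}2\le\Big(P_*-\frac{y^2}2\Big)^2+\frac{y^2}2+o_p(1)\le P_*^2-\Big(P_*-\frac34\Big)y^2+o_p(1),$$
and $P_*>3/4$ by Proposition 1. Comparing (5.5) with (5.9), we obtain $w_k=w$ w.h.p., $y=o_p(1)$ and $\xi=P_*+o_p(1)$. The last part of Lemma 7 then gives $m=o_p(1)$. The sign of $v^\top Wv$ is $\hat s$, as noted after (5.5).

Applied to an exact maximizer, the same argument gives $\max_z\ell(z)\le nwP_*^2+o_p(n)$. By (5.9), both $\hat z^\pm$ satisfy Assumption 2. ∎

### 5.4 Proofs of Theorem 1 and Proposition 3

Consider a refinement of the true partition into a fixed number of classes of size at least $\delta n$. Put $R=W-D+\mathrm{diag}(D)$, and let $I_a$ be the diagonal indicator matrix of class $a$. By (5.4), on each block $(a,b)$ the matrix $\tilde A$ equals $R$ times a factor $1+O_p(n^{-1/2})$ that is constant on the block. The matrix $R-W$ has nuclear norm $O_p(1)$, so
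$$\mathrm{tr}(I_aRI_bRI_cR)=\mathrm{tr}(I_aWI_bWI_cW)+O_p(1).$$
Summing over triples of classes, we obtain, uniformly over these refinements,
$$|\mathrm{tr}(\tilde A^3)-\mathrm{tr}(R^3)|\le O_p(n^{-1/2})\Big\{1+\max_{a,b,c}|\mathrm{tr}(I_aWI_bWI_cW)|\Big\}.\tag{5.11}$$

*Proof of Proposition 3.* Apply Lemma 6 with $\beta=0$ and $\theta=1$, where $\omega$ consists of a labeling and a triple of classes. Since $\log|\Omega|=O(n)$, the maximum in (5.11) is $O_p(\sqrt n)$ uniformly over the labelings. Also, $\mathrm{tr}(R^3)=\mathrm{tr}(W^3)+O_p(1)$ uniformly. Now use (2.2). ∎

*Proof of Theorem 1.* By Lemma 8, w.h.p. $\hat z$ splits a community $\hat k$ along some $\hat\sigma$, and $\|v-\hat\sigma/\sqrt N\|=o_p(1)$. For each fixed pair $(k,s)$, take $\hat\sigma$ on the event $\{(\hat k,\hat s)=(k,s)\}$ and an exact maximizer of $H$ otherwise. By Lemma 8, this is a near-ground state for $(k,s)$. There are only $2K$ pairs, so Lemmas 5 and 6 apply to $\hat\sigma$.

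The matrices $I_a$ are nonrandom functions of the split. By Lemma 6, the maximum in (5.11) is $o_p(\sqrt n)$. Hence
$$\mathrm{tr}(\tilde A^3)=\mathrm{tr}(R^3)+o_p(1).$$

Put $\lambda=v^\top Wv$. By (5.4) and $y=o_p(1)$, the matrix $D-\lambda vv^\top$ has bounded rank and norm $o_p(1)$. Therefore
$$\mathrm{tr}\{(W-D)^3\}=\mathrm{tr}(W^3)-3\lambda\|Wv\|^2+3\lambda^3-\lambda^3+o_p(1).$$

The diagonal correction also contributes. We have $\|\mathrm{diag}(D)\|=O_p(1/n)$, and Hoeffding's inequality gives $\max_i|(W^2)_{ii}-1|=o_p(1)$. Thus
$$\mathrm{tr}(R^3)-\mathrm{tr}\{(W-D)^3\}=3\sum_i(W^2)_{ii}D_{ii}+O_p(n^{-1})=3\lambda+o_p(1).$$
Combining the last three displays, we get
$$\mathrm{tr}(\tilde A^3)=\mathrm{tr}(W^3)-3\lambda(\|Wv\|^2-1)+2\lambda^3+o_p(1).$$

Lemma 8 gives $\lambda=2\hat sP_*\sqrt w+o_p(1)$, and Lemma 5 gives $\|Wv\|^2-1=3wQ_*+o_p(1)$. Hence
$$\mathrm{tr}(\tilde A^3)=\mathrm{tr}(W^3)-\hat s\,w^{3/2}(18P_*Q_*-16P_*^3)+o_p(1).$$
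The limit laws follow from (2.2) and the last assertion of Lemma 8. Since $\Delta'=R-W$, the individual terms of this expansion give Remark 2. ∎
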